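\documentclass[12pt]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theo}{Theorem}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\Be}{\operatorname{Beta}}

\title{Exact order of the bias in Sheena's resemblance criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sheena's criterion compares a mother distribution with a model distribution through the Hellinger distance over $K$ bins cut from a model sample of size $n_2$. It rests on an asymptotic bound $\sqrt{8(K-1)/n_2}$ for the downward bias of the estimated distance.

We show that the bias of the same estimator is $O(1/n_2)$. For balanced partitions it is at most $15K/n_2$, for all sample sizes, in every dimension, and with no condition on the mother distribution. For these partitions we also determine the worst-case bias as a function of both sample sizes and the partition, up to a factor depending only on the partition depth.

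If each cut point is discarded after use, the bound for equal weights becomes $(K-1)/\{2(n_2+1)\}$, and the constant is optimal. At Bayes error level $1/2-\epsilon$, the model sample size demanded by the bias correction falls from order $K/\epsilon^4$ to order $K/\epsilon^2$.
\end{abstract}
\noindent
MSC(2010) \textit{Subject Classification}: Primary 62G05, Secondary 62G30, 60E15

\section{Introduction}
Suppose that a model distribution $Q$ is built to imitate an unknown mother distribution $P$ on $\mathbb R^k$. We observe independent i.i.d.\ samples, of size $n_1$ from $P$ and of size $n_2$ from $Q$. Sheena \cite{Sheena} proposed to judge the resemblance by cutting $\mathbb R^k$ into bins $A_1,\ldots,A_K$ at order statistics of the model sample. Put $p_j\triangleq P(A_j)$ and $q_j\triangleq Q(A_j)$. Let $\hat p_j$ be the relative frequency of $A_j$ in the mother sample, and let $w_j$ be the nominal weight of $A_j$, typically $1/K$. In \cite{Sheena}, the symbols for $p,q,\hat p,w$ and $K-1$ are $m^{(1)},m^{(2)},\hat m^{(1)},\hat m^{(2)}$ and $p'$.

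The discrepancy
\[
D[p:q]\triangleq 2\sum_j(\sqrt{p_j}-\sqrt{q_j})^2=4-4\sum_j\sqrt{p_jq_j}
\]
is estimated by $D[\hat p:w]$. A small estimate is read as evidence of closeness, so the harmful error is underestimation. Its mean is
\[
B\triangleq ED[p:q]-ED[\hat p:w].
\]
The main theorem of \cite{Sheena} (Theorem 4 there) states that
\begin{equation}\label{old}
B\le\sqrt{8(K-1)/n_2}+o(n_1^{-1})+o(n_2^{-1/2}).
\end{equation}
The first term is then added to the estimate, and the sum is compared with the threshold $8\epsilon^2$. This requires $n_2$ of order $K/\epsilon^4$. Moreover, the remainders in \eqref{old} are not quantified.

Our results, which need only that $Q$ has continuous marginals, are as follows.
\begin{enumerate}
\item For every partition considered in \cite{Sheena}, $B$ has an explicit bound of order $1/n_2$ with no remainder. For balanced partitions, $B\le15K/n_2$ (Theorem \ref{main}).
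\item If the cut points are discarded after use and $w_j=1/K$, then $B\le(K-1)/\{2(n_2+1)\}$, with the optimal constant. This follows from an inequality valid for all $f$-divergences (Theorem \ref{sharp}).
\item For balanced partitions of a given depth, whose last step cuts each region into $s$ parts, the supremum of $B$ over $P$ and $Q$ has the exact order
\[
\frac{\sqrt K}{n_2}\min\Bigl\{K,\ \frac{n_2}{s},\ 1+\frac{Kn_1}{n_2}\Bigr\}^{1/2}
\]
(Theorem \ref{order}).
\end{enumerate}
The square root in \eqref{old} comes from bounding a cross term in absolute value. We use its sign instead. A bin that happens to have a large $Q$-mass tends to be large \emph{as a set}, and so it tends to have a large $P$-mass for every $P$. This remains true in several dimensions, although the later cuts depend on the earlier ones in a way governed by $Q$.

We now turn to related work. If the bins are independent of both samples and both mass vectors are estimated by frequencies, Jensen's inequality excludes downward bias. For plug-in errors on fixed bins, refer to Liu et al.\ \cite{Liu}. Bins cut at order statistics go back to Wald \cite{Wald}, Tukey \cite{Tukey} and Gessaman \cite{Gessaman}. Walther and Zhao \cite{Walther} use the exact law of their $Q$-masses to construct confidence bounds. Wang et al.\ \cite{Wang} and Silva and Narayanan \cite{Silva} prove consistency of divergence estimators on such bins. Luo and Mehrotra \cite{Luo} obtain concentration bounds, assuming Lipschitz densities, a bounded density ratio and a tail condition. Stein and de Frutos \cite{Stein} approximate $f$-divergences by rank statistics, and Hore and Barber \cite{Hore} certify similarity in a blurred total variation distance. These works address other quantities, and we know of no earlier improvement of \eqref{old}. Two classical ideas enter our proofs: the leave-one-out count that Efron \cite{Efron} used for convex hulls, and the rearrangement argument of Chebyshev and Lorentz \cite{Lorentz}.

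Section \ref{dis} describes the bins. Section \ref{one} proves the two monotonicity results, which involve only the model sample. Section \ref{two} evaluates the bias, and Section \ref{crit} revises the criterion. The proof of Theorem \ref{order} is given in the Appendix.

\section{Discretization Methods}\label{dis}
Throughout, $P$ is arbitrary, $Q$ has continuous one-dimensional marginals, and $n\triangleq n_2$. Ties in the model sample have probability zero and are ignored.

\subsection{Moving Region Method}
This is the method of \cite{Sheena}. It starts from $\mathbb R^k$ and has $l\le k$ steps, where $l$ is called the depth. At step $i$, a region holding $n'$ model points is cut along the $i$th coordinate into $s$ parts, at the order statistics of ranks $\lfloor n't/s\rfloor$, $t=1,\ldots,s-1$. The number $s$ is fixed in advance and may vary from region to region. The parts are open on the left and closed on the right. A sample point that determines a cut is called a \emph{cut point}. It stays in the lower part and takes part in the later steps.

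The weight $w_j$ is the product of the factors $1/s$ that lead to $A_j$. The number $N_j$ of model points in $A_j$ is not random, and we assume $N_j\ge1$. Each part receives more than $n'/s-1$ points (exactly $n'$ if $s=1$), so induction gives
\begin{equation}\label{round}
N_j>nw_j-2.
\end{equation}
The partition is called \emph{balanced} if step $i$ cuts every region into $s_i\ge2$ parts and $n=Km$ for an integer $m$. Then $K=s_1\cdots s_l$, $N_j=m$ and $w_j=1/K$.

\subsection{Discarding Method}
Here the ranks are arbitrary but fixed in advance, and the parts are open on both sides, so that a cut point is discarded once it has been used. The bins are Tukey's statistically equivalent blocks. Each marginal of $P$ has at most countably many atoms, so almost surely the omitted boundaries are null for both $P$ and $Q$. If $A_j$ holds $a_j-1$ points, then $\sum_ja_j=n+1$, and we put $w_j\triangleq a_j/(n+1)$. When $K$ divides $n+1$, the ranks can be chosen so that $w_j=1/K$.

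\subsection{Distributional Facts}
We use two classical facts \cite{Wald,Tukey}.
\begin{itemize}
\item[(F1)] For either method, condition on the cut points used so far and on the region in which each other point lies. Then the other points are independent, and each has the law $Q(\cdot\,|\,\text{its region})$. Indeed, given the cut points, the conditioning event is a product event in the other points.
\item[(F2)] After any sequence of cuts of the discarding type, the $Q$-masses of the pieces are Dirichlet distributed. The parameter of a piece is one plus the number of points in it.
\end{itemize}

Let $v\sim\Be(a,N+1-a)$ with integers $1\le a\le N$. Put $\mu\triangleq a/(N+1)$, $z\triangleq v/\mu$ and
\[
\delta\triangleq1-E\sqrt z=\tfrac12E(\sqrt z-1)^2 .
\]
The beta integral gives $E\sqrt z=\prod_{i=a}^N\{1+1/(4i(i+1))\}^{-1/2}$. With $x=\sum_{i=a}^N1/(4i(i+1))=(1-\mu)/(4a)\le1/4$, this product lies between $e^{-x/2}$ and $(1+x)^{-1/2}\le1-0.4x$. Hence
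\begin{equation}\label{beta}
\frac{1-\mu}{10a}\le\delta\le\frac{1-\mu}{8a},\qquad \Var z\le\frac{1-\mu}{a}\le10\delta,
\end{equation}
and $\delta\sim(1-\mu)/(8a)$ as $a\to\infty$.

\section{One Sample Problem}\label{one}
Both $p_j$ and $q_j$ are functions of the model sample, and we now study their dependence. For the moving region method, let $r_j$ be the number of cut points lying in $A_j$, or $1$ if there is none. A cut point of step $i$ can lie in $A_j$ only if it determines the upper end of $A_j$ in coordinate $i$. Therefore $1\le r_j\le\min(l,N_j)$.

\begin{theo}\label{loo}
Consider the moving region method, and let $\psi:[0,1]\to[0,1]$ be nondecreasing. Then
\begin{equation}\label{loo1}
E[\psi(p_j)\sqrt{q_j}]\ge\sqrt{(N_j-l)_+/n}\;E\psi(p_j).
\end{equation}
If the partition is balanced, then also
\begin{equation}\label{loo2}
E\bigl[\psi(p_j)(1-\sqrt{Kq_j})\bigr]\le\frac{3}{2m}E[\psi(p_j)r_j].
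\end{equation}
\end{theo}
\begin{proof}
We first show that, with $0/0=0$,
\begin{equation}\label{key}
E\Bigl[\psi(p_j)\frac{N_j-r_j}{nq_j}\Bigr]\le E\psi(p_j).
\end{equation}
This is trivial if $N_j=1$, so let $N_j\ge2$. At step $i$, let $b_i$ and $b_i'$ be the numbers of points of the current region that lie below and above the part leading to $A_j$. These numbers are not random, and $N_j=n-\sum_i(b_i+b_i')$.

We keep these numbers fixed and vary the sample. For a finite set $S$ without ties and with $|S|>\sum_i(b_i+b_i')$, put $R_0(S)=\mathbb R^k$ and
\[
R_i(S)\triangleq R_{i-1}(S)\cap\{\xi_i<x_i\le\xi_i'\},\qquad A(S)\triangleq R_l(S).
\]
Here $\xi_i$ is the $b_i$th smallest and $\xi_i'$ the $(b_i'+1)$th largest of the $i$th coordinates of $S\cap R_{i-1}(S)$. We take $\xi_i=-\infty$ if $b_i=0$ and $\xi_i'=\infty$ if $b_i'=0$. For the model sample $S=\{X_1,\ldots,X_n\}$ we have $A(S)=A_j$. The set $A^\tau\triangleq A(S\setminus\{X_\tau\})$ has two properties.

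(a) $A^\tau\subset A_j$. Indeed, let $S'\subset S$ and $R_{i-1}(S')\subset R_{i-1}(S)$. Then $S'\cap R_{i-1}(S')\subset S\cap R_{i-1}(S)$. Passing to a subset can only raise $\xi_i$ and lower $\xi_i'$, so $R_i(S')\subset R_i(S)$.

(b) If $X_\tau\in A_j$ is not a cut point, then $A^\tau=A_j$. Indeed, its $i$th coordinate lies strictly between $\xi_i$ and $\xi_i'$ at every step, so its removal changes neither value.

By (b),
\[
(N_j-r_j)\frac{\psi(p_j)}{q_j}\le\sum_{\tau=1}^n1(X_\tau\in A^\tau)\frac{\psi(P(A^\tau))}{Q(A^\tau)} .
\]
Since $X_\tau$ is independent of $A^\tau$, each summand has mean at most $E\psi(P(A^\tau))$. By (a), this is at most $E\psi(p_j)$, which proves \eqref{key}.

Write $\psi$ for $\psi(p_j)$. If $N_j>l$, then $q_j>0$ almost surely by (F1), and \eqref{key} gives $E[\psi/q_j]\le nE\psi/(N_j-l)$. H\"older's inequality $E\psi\le(E[\psi\sqrt{q_j}])^{2/3}(E[\psi/q_j])^{1/3}$ now yields \eqref{loo1}.

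In the balanced case, put $u=Kq_j$ and $v=1-r_j/m\in[0,1]$. The inequality of arithmetic and geometric means gives $2\sqrt u+v/u\ge3v^{1/3}\ge3v$, while \eqref{key} reads $E[\psi v/u]\le E\psi$. Thus $2E[\psi\sqrt u]\ge E[\psi(3v-1)]$, which is \eqref{loo2}.
\end{proof}

For the discarding method the monotonicity takes an exact form.

\begin{theo}\label{mono}
Consider the discarding method and fix $j$. There are a random vector $\theta$ independent of $q_j$ and a function $\pi$, nondecreasing in its second argument, such that $p_j=\pi(\theta,q_j)$ almost surely.
\end{theo}
\begin{proof}
The bin $A_j$ is obtained by $d\le2l$ successive removals,
\[
R_0=\mathbb R^k,\qquad R_i=R_{i-1}\cap\{\varphi_i>\xi_i\},\qquad A_j=R_d .
\]
Here $\varphi_i$ is a coordinate or its negative, and $\xi_i$ is an order statistic, of fixed rank, of the values of $\varphi_i$ at the sample points in $R_{i-1}$. Let $t_i\triangleq Q(R_{i-1}\setminus R_i)$. By (F2), $(t_1,\ldots,t_d,q_j)$ is Dirichlet distributed. Hence $\theta\triangleq t/(1-q_j)$ is independent of $q_j$.

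For a nonrandom $u\in(0,1)^d$ with $\sum_iu_i<1$, define $R_0(u)=\mathbb R^k$ and
\begin{align*}
\xi_i(u)&\triangleq\min\{\xi:Q(R_{i-1}(u)\cap\{\varphi_i\le\xi\})\ge u_i\},\\
R_i(u)&\triangleq R_{i-1}(u)\cap\{\varphi_i>\xi_i(u)\}.
\end{align*}
A variable $Y$ with continuous distribution function $F$ satisfies $F^{-1}(F(Y))=Y$ almost surely. By (F1) and induction, $R_i=R_i(t)$ almost surely.

Suppose that $u\le u'$ coordinatewise and $R_{i-1}(u')\subset R_{i-1}(u)$. For $u'$, more mass must be removed from a smaller set, so $\xi_i(u')\ge\xi_i(u)$ and $R_i(u')\subset R_i(u)$. Thus $R_d(u)$ decreases in $u$, and we may take $\pi(\theta,v)\triangleq P(R_d((1-v)\theta))$.
\end{proof}

\section{Two Sample Problem}\label{two}
Put $\phi(x)\triangleq E\sqrt{\Bin(n_1,x)/n_1}\le\sqrt x$. Conditioning on the model sample gives
\begin{equation}\label{bias}
B=4E\sum_j\bigl\{\sqrt{w_j}\,\phi(p_j)-\sqrt{p_jq_j}\bigr\}\le4E\sum_j\sqrt{p_j}\,(\sqrt{w_j}-\sqrt{q_j}).
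\end{equation}
We begin with Sheena's estimator, without any modification.

\begin{theo}\label{main}
For the moving region method and all $n_1$, $n_2$, $P$ and $Q$,
\begin{equation}\label{general}
ED[p:q]\le ED[\hat p:w]+\frac{4(l+2)\sqrt M}{n_2},\qquad M\triangleq\sum_jw_j^{-1}.
\end{equation}
If the partition is balanced, the last term can be replaced by $\min(4l,15)K/n_2$.
\end{theo}
\begin{proof}
Let $d_j\triangleq(\sqrt{w_j}-\sqrt{(N_j-l)_+/n})_+$. By \eqref{bias}, by \eqref{loo1} with $\psi(x)=\sqrt x$, and by the Cauchy--Schwarz inequality,
\[
B\le4E\sum_jd_j\sqrt{p_j}\le4\Bigl(\sum_jd_j^2\Bigr)^{1/2}.
\]
By \eqref{round}, $d_j\le(l+2)/(n\sqrt{w_j})$, which proves \eqref{general}. In the balanced case $d_j\le l\sqrt K/n$, so $B\le4lK/n$.

Using \eqref{loo2} instead, we obtain
\[
B\le\frac{6}{m\sqrt K}E\sum_jr_j\sqrt{p_j}\le\frac{6}{m\sqrt K}E\Bigl(\sum_jr_j^2\Bigr)^{1/2}.
\]
A bin with $r_j>t\ge1$ contains a cut point from one of the first $l-t$ steps. These steps make $s_1\cdots s_{l-t}-1<K2^{-t}$ cuts, and each cut point lies in a single bin. Consequently,
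\[
\sum_jr_j^2=\sum_{t\ge0}(2t+1)\,\#\{j:r_j>t\}\le K\sum_{t\ge0}(2t+1)2^{-t}=6K,
\]
and $B\le6\sqrt6/m<15K/n$.
\end{proof}
For equal weights, $\sqrt M=K$. For any fixed choice of the numbers of parts, the last term of \eqref{general} is $o(n_2^{-1/2})$. Hence \eqref{old} remains true with its leading term deleted.

For a convex $f:(0,\infty)\to[0,\infty)$ with $f(1)=0$, let $D_f[p:q]\triangleq\sum_jp_jf(q_j/p_j)$, where a term with $p_j=0$ is defined as its limit in $[0,\infty]$.

\begin{theo}\label{sharp}
Consider the discarding method. Let $\tilde q$ be Dirichlet$(a_1,\ldots,a_K)$ and independent of both samples. For every such $f$ and all $n_1$, $n_2$, $P$ and $Q$,
\begin{equation}\label{decouple}
ED_f[p:q]\le ED_f[\hat p:\tilde q].
\end{equation}
For the Hellinger distance,
\begin{equation}\label{best}
ED[p:q]\le ED[\hat p:w]+\frac1{2(n_2+1)}\Bigl(\sum_j\frac{(1-w_j)^2}{w_j}\Bigr)^{1/2}.
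\end{equation}
If $w_j=1/K$, the last term equals $(K-1)/\{2(n_2+1)\}$. In this case, for any fixed numbers of parts, there are $P$ and $Q$ such that $n_2B\to(K-1)/2$ as $n_2\to\infty$ and $n_1/n_2\to\infty$.
\end{theo}
\begin{proof}
Put $F(x,y)\triangleq xf(y/x)$. For $0<y\le y'$, the difference $F(x,y')-F(x,y)=\int_y^{y'}f'(v/x)\,dv$ is nonincreasing in $x>0$. Therefore
\[
F(x,y)+F(x',y')\le F(x,y')+F(x',y)\qquad(0\le x\le x',\ 0<y\le y'),
\]
where the case $x=0$ follows by taking a limit. By Theorem \ref{mono}, this applies to the two points $(\pi(\theta,q_j),q_j)$ and $(\pi(\theta,\tilde q_j),\tilde q_j)$. Given $\theta$, the variables $q_j$ and $\tilde q_j$ are i.i.d. Taking expectations gives $EF(p_j,q_j)\le EF(p_j,\tilde q_j)$. Since $F$ is convex in $x$, the conditional Jensen inequality bounds the right-hand side by $EF(\hat p_j,\tilde q_j)$. This proves \eqref{decouple}.

For $f(x)=2(1-\sqrt x)^2$, the first of these two inequalities reads $E\sqrt{p_jq_j}\ge E\sqrt{p_j}\,E\sqrt{q_j}$. By \eqref{beta},
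\[
0\le\sqrt{w_j}-E\sqrt{q_j}\le\frac{1-w_j}{8(n+1)\sqrt{w_j}} .
\]
Now \eqref{bias} and the Cauchy--Schwarz inequality give \eqref{best}.

Finally, let $w_j=1/K$ and let $Q$ be uniform on $[0,1]^k$. Within the cube, the bins converge to fixed boxes. Let $P$ be uniform on the $K$ centers of these boxes. By (F1) and the binomial tail bound for uniform order statistics, every bin contains exactly one center, outside an event whose probability is exponentially small in $n$. Outside that event, $p=w$. Hence
\[
ED[p:q]=ED[w:q]+o(n^{-1})=\frac{K-1}{2n}+o(n^{-1})
\]
by the asymptotic form of $\delta$. Also $ED[\hat p:w]\le2K/n_1+o(n^{-1})$, because $D[\hat p:w]\le2K\sum_j(\hat p_j-1/K)^2$.
\end{proof}

The order $K/n_2$ is not always attained. It can be lowered when the last step is very fine, and also when the mother sample is smaller than the model sample. The next theorem covers all of these cases.

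\begin{theo}\label{order}
Consider a balanced partition made by the moving region method, and put
\[
J^*\triangleq\min\Bigl\{K,\ \frac{n_2}{s_l},\ 1+\frac{Kn_1}{n_2}\Bigr\}.
\]
There are absolute constants $c,C>0$ such that, for all $n_1\ge1$, $m\ge1$, $k\ge l\ge1$ and $s_1,\ldots,s_l\ge2$,
\[
c\,\frac{\sqrt{KJ^*}}{n_2}\le\sup_{P,Q}B\le Cl^2\,\frac{\sqrt{KJ^*}}{n_2}.
\]
\end{theo}
\begin{proof}
The proof is given in the Appendix.
\end{proof}
For scalar data with $n_1\ge n_2$, the order is $\min(K/n_2,\,n_2^{-1/2})$. In particular, the downward bias is $O(n_2^{-1/2})$ however many bins are used. Our lower bounds use discrete $P$, but the supremum is unchanged if $P$ is required to have a density. Indeed, the bin boundaries are almost surely $P$-null, so $B$ is continuous in $P$ under weak convergence. We do not claim that the factor $l^2$ is optimal.

\section{Criterion for Closeness between Mother and Model Distributions}\label{crit}
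The Bayes error rate of the discretized distributions is $Er[p:q]\triangleq\frac12\sum_j\min(p_j,q_j)$. The standard Cauchy--Schwarz bound gives
\[
Er[p:q]=\tfrac12-\tfrac14\sum_j|p_j-q_j|\ge\tfrac12-\sqrt{D[p:q]/8},
\]
so $D[p:q]<8\epsilon^2$ implies $Er[p:q]>1/2-\epsilon$. Theorems \ref{main} and \ref{sharp} lead to the following form of Sheena's criterion.

\medskip\noindent
-- \textbf{Revised Model Fitness Criterion} --\\
Regard the two distributions as close at level $1/2-\epsilon$ when
\[
D[\hat p:w]+\frac{K-1}{2n_1}+b<8\epsilon^2 .
\]
Here $b=\min(4l,15)K/n_2$ for a balanced moving region partition, and $b=(K-1)/\{2(n_2+1)\}$ for the discarding method with equal weights.

\medskip
We add three comments.
\begin{enumerate}
\item The mean of $D[\hat p:w]+b$ is at least $ED[p:q]$ for all sample sizes. The term $(K-1)/(2n_1)$ is Sheena's allowance for the fluctuation of $\hat p$, and is not needed for this property. As in \cite{Sheena}, the guarantee concerns means and the discretized distributions. It is not a confidence statement.
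\item With $f(x)=|x-1|$, inequality \eqref{decouple} gives $E\,Er[p:q]\ge E\,Er[\hat p:\tilde q]$. Thus the discarding method also provides a directly conservative estimator of the Bayes error rate.
\item The table shows the approximate size $n_2$ at which the bias correction alone falls below $8\epsilon^2$. The partitions are two of those discussed in \cite{Sheena}.
\end{enumerate}
\begin{center}
\begin{tabular}{ccc|ccc}
$K$&$l$&$\epsilon$&Bound \eqref{old}&Theorem \ref{main}&Theorem \ref{sharp}\\\hline
$4^3$&3&0.05&$1.3\times10^6$&$3.8\times10^4$&$1.6\times10^3$\\
$4^3$&3&0.01&$7.9\times10^8$&$9.6\times10^5$&$3.9\times10^4$\\
$4^{10}$&10&0.05&$2.1\times10^{10}$&$7.9\times10^8$&$2.6\times10^7$
\end{tabular}
\end{center}

\section{Appendix}
We write $s\triangleq s_l$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. Note that $\sqrt{KJ}/n=\sqrt{J/K}/m$ and $Kn_1/n=n_1/m$.

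Both bounds use the following representation. Let $U_1<\cdots<U_N$ be uniform order statistics, and put $U_0\triangleq0$, $\mu\triangleq m/(N+1)$ and $T\triangleq N+1-m$. For $0\le i\le N-m$,
\begin{equation}\label{rep}
(U_i,U_{i+m}]=I(x,v)\triangleq\bigl(x-vx,\ x+v(1-x)\bigr],
\end{equation}
where the length $v\sim\Be(m,T)$ and the position $x=U_i/(1-v)\sim\Be(i,T-i)$ are independent ($x=0$ if $i=0$). The interval $I(x,v)$ increases with $v$, and its closure contains $x$. Let $z\triangleq v/\mu$, and let $\delta$ be as in \eqref{beta} with $a=m$. For a bounded nondecreasing function $\chi$,
\begin{equation}\label{center}
E[\chi(v)(1-\sqrt z)]=\delta\chi(\mu)-E\bigl[(\chi(v)-\chi(\mu))(\sqrt z-1)\bigr],
\end{equation}
and the product in the last expectation is nonnegative.

\subsection{Proof of Theorem \ref{order}: Upper Bound}
We show that $B\le Cl^2\sqrt{J/K}/m$ for each of the three values $J$ in the definition of $J^*$. For $J=K$ this is Theorem \ref{main}.

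\medskip\noindent
-- \textit{The Case $J=1+n_1/m$} --\\
If $m\le64l$, then $\phi(x)\le\sqrt{n_1}\,x$ and \eqref{bias} give $B\le4\sqrt{n_1/K}\le4(64l)^{3/2}\sqrt{J/K}/m$. Let $m>64l$. By \eqref{bias} and \eqref{loo1},
\begin{equation}\label{n1}
B\le\frac4{\sqrt K}E\sum_j\bigl\{\phi(p_j)-(1-l/m)\sqrt{p_j}\bigr\}.
\end{equation}
For $0<x\le1/2$, put $Z=\Bin(n_1,x)/(n_1x)$. A binomial variable with variance $\sigma^2$ has fourth central moment at most $\sigma^2+3\sigma^4$. Using $E(\sqrt Z+1)^2\le4$ and then H\"older's inequality, we find
\[
1-\frac{\phi(x)}{\sqrt x}=\frac{E(\sqrt Z-1)^2}2\ge\frac{(E|Z-1|)^2}8\ge\frac{(\Var Z)^3}{8E(Z-1)^4}\ge\frac1{32(1+3n_1x)} .
\]
Hence the $j$th term of \eqref{n1} can be positive only if $p_j>1/2$ or $p_j>m/(192\,l\,n_1)$. There are at most $1+192\,l\,n_1/m$ such terms, and each is at most $(l/m)\sqrt{p_j}$. The Cauchy--Schwarz inequality gives the claim.

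\medskip\noindent
-- \textit{The Case $J=n/s$} --\\
We must show that $B\le Cl^2/\sqrt{sm}$. This follows from $B\le4$ if $sm<2l$, and from $B\le15/m$ if $s<16$. Assume therefore that $sm\ge2l$ and $s\ge16$.

\smallskip\noindent
\textit{Step 1: Reduction to the last step.}
Let $R$ range over the $L=K/s$ regions present after $l-1$ steps. For $A_j\subset R$,
\[
K^{-1/2}-\sqrt{q_j}=\bigl(L^{-1/2}-\sqrt{Q(R)}\bigr)\sqrt{Q(A_j|R)}+L^{-1/2}\bigl(s^{-1/2}-\sqrt{Q(A_j|R)}\bigr).
\]
Insert this into \eqref{bias}. By the Cauchy--Schwarz inequality, and by \eqref{loo1} at depth $l-1$ with $\psi=1$, the first summand contributes at most
\[
4\Bigl\{E\sum_R\bigl(L^{-1/2}-\sqrt{Q(R)}\bigr)^2\Bigr\}^{1/2}\le4\sqrt{2l/(sm)} .
\]
For the second summand, condition as in (F1) after $l-1$ steps. Since $\sum_R\sqrt{P(R)/L}\le1$, it suffices to prove, for each $R$ with $P(R)>0$, that
\begin{equation}\label{goal}
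E\sum_{A_j\subset R}\sqrt{P(A_j|R)}\,\bigl(s^{-1/2}-\sqrt{Q(A_j|R)}\bigr)\le Cl^2/\sqrt{sm}.
\end{equation}

The region $R$ holds $r<l$ earlier cut points and $N=sm-r\ge sm/2\ge8m$ other points. Transform the $l$th coordinate by its distribution function under $Q(\cdot|R)$. The $N$ points become $U_1<\cdots<U_N$, the cut points become $r$ fixed numbers, and $P(\cdot|R)$ becomes a probability measure $\nu$ on $[0,1]$. Each bin becomes an interval $I$ of length $|I|=Q(A_j|R)$. If both ends of $I$ are among the $U_i$, then $P(A_j|R)=\nu(I)$ almost surely. Since $\mu\ge m/(sm+1)$, replacing $s^{-1/2}$ by $\sqrt\mu$ in \eqref{goal} lowers the sum by at most $1/(sm)$. We make this replacement.

\smallskip\noindent
\textit{Step 2: Removal of the fixed numbers.}
Put $\eta\triangleq\min(64m\mu,1/2)$. Let $Y$ consist of the $r$ fixed numbers and $0,\eta,1-\eta,1$, and let $G$ range over the components of $[0,1]\setminus Y$. If $t$ of the $r$ fixed numbers lie to the left of $G$, define
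\[
\mathcal I_G\triangleq\{(U_i,U_{i+m}]:1\le i\le N-m,\ i+t\equiv0\ (\mathrm{mod}\ m)\},
\]
\[
S_G\triangleq\sum_{I\in\mathcal I_G}\sqrt{\nu(I\cap G)}\,\bigl(\sqrt\mu-\sqrt{|I|}\bigr).
\]
The bins whose closure lies in $G$ are exactly the members of $\mathcal I_G$ whose closure lies in $G$, except that $(U_{N-m},U_N]$ may be such a member without being a bin. By \eqref{beta}, its term has mean absolute value at most $N^{-1/2}$. Apart from this term, the sum in \eqref{goal} and $\sum_GS_G$ differ by at most $Cl$ terms. Each of them belongs to an interval $I$ that holds between $m-l$ and $m$ of the $U_i$, and whose closure contains some $y\in Y$. Its absolute value is at most $\bigl||I|-\mu\bigr|/\sqrt\mu$.

Fix $y$, and let $V_1<\cdots<V_N$ be the ordered values of $U_i-y$ modulo $1$, with $V_0=0$. These are again uniform order statistics, and $\{V_i-i/(N+1)\}/(N+1-i)$ is a martingale. Doob's inequality gives
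\[
E\max_{i\le m+1}|V_i-i/(N+1)|\le C\sqrt m/N .
\]
If the part of $I$ to the right of $y$ holds $i$ of the $N$ points, its length lies between $V_i$ and $V_{i+1}$. The left part is treated in the same way. Thus $\bigl||I|-\mu\bigr|$ is at most $(l+2)/(N+1)$ plus two maxima of the above type. Summing these maxima over $y\in Y$, we see that the largest of the $Cl$ terms has mean at most $Cl/\sqrt N$. Their total therefore has mean at most $Cl^2/\sqrt N$. There are at most $l+2$ components, so it remains to prove that $ES_G\le2/\sqrt N$.

\smallskip\noindent
\textit{Step 3: Components near the ends.}
Let $G\subset(0,\eta)$ or $G\subset(1-\eta,1)$. The mean number of members of $\mathcal I_G$ that meet $G$ is at most $2+N\eta/m\le66m$. Given $x$ in \eqref{rep}, both $\sqrt{\nu(I\cap G)}$ and $\sqrt{|I|}$ increase with $v$, so their covariance is nonnegative. Hence
\[
ES_G\le\sqrt\mu\,\delta\,E\sum_{I\in\mathcal I_G}\sqrt{\nu(I\cap G)}\le\frac{\sqrt{66m\mu}}{8m}\le\frac2{\sqrt N}.
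\]

\smallskip\noindent
\textit{Step 4: Interior components.}
Let $G\subset(\eta,1-\eta)$, so that $\eta=64m\mu$. We show that $ES_G\le0$. Put
\[
\chi_x(v)\triangleq\sqrt{\nu(I(x,v)\cap G)},\qquad\gamma(x)\triangleq E\bigl[(\chi_x(v)-\chi_x(\mu))(\sqrt z-1)1(z\le32)\bigr]\ge0 .
\]
The beta densities of the positions $x$ of the members of $\mathcal I_G$ add up to
\[
\rho(x)=(T-1)\Pr\{\Bin(T-2,x)+1+t\equiv0\ (\mathrm{mod}\ m)\}.
\]
By \eqref{center},
\begin{equation}\label{bulk}
ES_G\le\sqrt\mu\int_0^1\{\delta\chi_x(\mu)-\gamma(x)\}\rho(x)\,dx .
\end{equation}
Since $32\mu\le\eta/2$, both $\chi_x(\mu)$ and $\gamma(x)$ vanish outside $[\eta/2,1-\eta/2]$. On this interval $x(1-x)\ge\eta/4$. Moreover, $T-2\ge(N+1)/2$, and
\[
|1-x+xe^{2\pi\mathrm iu/m}|\le\exp\{-8x(1-x)u^2/m^2\}\qquad(|u|\le m/2).
\]
Fourier inversion modulo $m$ therefore gives, on the same interval,
\begin{equation}\label{flat}
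\Bigl|\frac{m\rho(x)}{T-1}-1\Bigr|\le2\sum_{u\ge1}e^{-64u^2}<0.05 .
\end{equation}

For $v\le\eta$, a change of variables gives
\[
H(v)\triangleq\int_0^1\chi_x(v)\,dx=\frac{h(v)}{1-v},\qquad h(v)\triangleq\int_{\mathbb R}\sqrt{\nu((u,u+v]\cap G)}\,du .
\]
For two sets, the sum of the square roots of their masses is at least the corresponding sum for their union and their intersection. Applying this to $(u,u+v+e]$ and $(u+e,u+v+2e]$ with $e>0$ gives $2h(v+e)\ge h(v)+h(v+2e)$. As $h$ is also nondecreasing, it is concave. Splitting an interval into halves gives $h(2v)\ge\sqrt2\,h(v)$. The right derivative thus satisfies
\[
vh'(v)\ge h(2v)-h(v)\ge\tfrac25h(v).
\]
It follows that $H(v)/v^{2/5}$ is nondecreasing on $(0,\eta]$. For $z\le32$, this yields
\[
(H(v)-H(\mu))(\sqrt z-1)\ge H(\mu)(z^{2/5}-1)(\sqrt z-1)\ge0.64\,H(\mu)(\sqrt z-1)^2,
\]
because $(z^{2/5}-1)/(\sqrt z-1)$ is decreasing and exceeds $0.64$ at $z=32$. By \eqref{beta},
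\[
E[(\sqrt z-1)^21(z>32)]\le\Var z/(\sqrt{32}+1)^2\le\delta/4 .
\]
Consequently $\int_0^1\gamma(x)\,dx\ge0.64(2\delta-\delta/4)H(\mu)=1.12\,\delta H(\mu)$. By \eqref{bulk} and \eqref{flat},
\[
ES_G\le\sqrt\mu\,\frac{T-1}m\,\delta H(\mu)\,(1.05-0.95\times1.12)\le0 .
\]
This proves \eqref{goal}, and with it the upper bound.

\subsection{Proof of Theorem \ref{order}: Lower Bound}
Let $Q$ be uniform on $[0,1]^k$, and put $m_i\triangleq n/(s_1\cdots s_i)$ and $m_0\triangleq n$. Let $P$ be a product measure whose $i$th factor $\nu_i$, for $i\le l$, is uniform on $J_i$ atoms. We require
\begin{equation}\label{Ji}
J_i\le s_i\quad(i<l),\qquad J_l\le\max\{1,10^{-4}\min(s,m)\},
\end{equation}
and put $J\triangleq J_1\cdots J_l$. For $i<l$, the atoms are equally spaced modulo $1$ and are shifted by independent uniform rotations. Expectations below include these rotations. This is legitimate, since the supremum of $B$ is at least its average $\bar B$.

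The coordinates are independent under $Q$. Hence, given the earlier coordinates, each region at step $i$ is cut at order statistics of $m_{i-1}$ i.i.d.\ uniform variables. With $I$ ranging over the $s_i$ resulting subintervals of $[0,1]$, put
\[
\alpha_i\triangleq E\sum_I\sqrt{\nu_i(I)},\qquad\beta_i\triangleq E\sum_I\sqrt{\nu_i(I)|I|}.
\]
Then $E\sum_j\sqrt{p_j}=\prod_i\alpha_i$ and $E\sum_j\sqrt{p_jq_j}=\prod_i\beta_i$. The inequality $(\sqrt Z-1)^2\le(Z-1)^2$ gives $\phi(x)\ge\sqrt x\{1-(1-x)/(2n_1x)\}$. Every nonzero $p_j$ is at least $1/J$, so \eqref{bias} yields
\begin{equation}\label{low}
\frac{\bar B}4\ge\frac1{\sqrt K}\Bigl(1-\frac{J-1}{2n_1}\Bigr)\prod_{i\le l}\alpha_i-\prod_{i\le l}\beta_i .
\end{equation}

\medskip\noindent
-- \textit{The First $l-1$ Coordinates} --\\
Let $i<l$. The lengths $|I|$ are Dirichlet$(m_i,\ldots,m_i,m_i+1)$, whence
\[
\lambda_i^2\triangleq E\sum_I|I|^2=\frac{m_i+1}{m_{i-1}+1},\qquad E\sum_I|I|^{3/2}\le\lambda_i .
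\]
An interval of length $v$ holds $\lfloor J_iv\rfloor$ or $\lceil J_iv\rceil$ atoms, and $J_iv$ on average. The mean of $\sqrt{\nu_i(I)}$ over the rotation is therefore $g(|I|)$, where $g(v)=J_i^{-1/2}\ell(J_iv)$ and $\ell$ interpolates the square root linearly between the integers. As $g(v)/v$ is nonincreasing,
\[
g(v)(\lambda_i-\sqrt v)\ge\lambda_i^{-2}g(\lambda_i^2)\,v(\lambda_i-\sqrt v).
\]
Summing over $I$ and taking expectations gives
\begin{equation}\label{early1}
\beta_i\le\lambda_i\alpha_i .
\end{equation}
Furthermore, $g(v)\ge\sqrt{J_i}\min(v,1/s_i)$, and $E\sum_I\bigl||I|-1/s_i\bigr|\le(s_i\lambda_i^2-1)^{1/2}\le m_i^{-1/2}$. Hence $\alpha_i\ge\sqrt{J_i}\,(1-\frac12m_i^{-1/2})$. Since $m_i\ge2^{l-i}$,
\begin{equation}\label{early2}
\prod_{i<l}\alpha_i\ge c\sqrt{J_1\cdots J_{l-1}} .
\end{equation}

\medskip\noindent
-- \textit{The Last Coordinate} --\\
Now $N=sm$ and $\mu<1/2$, so $\delta\ge1/(20m)$ by \eqref{beta}. We construct $\nu_l$ such that
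\begin{equation}\label{last}
\alpha_l-\beta_l/\sqrt\mu\ge\sqrt{J_l}/(25m).
\end{equation}
If $J_l=1$, put the atom at $0$. It always lies in the first interval, and the left-hand side equals $\delta$.

Otherwise $J_l\le10^{-4}\min(s,m)$, and we put the atoms at $(u+\frac12)\mu$, $0\le u<J_l$. Let $I_0,\ldots,I_{s-1}$ be the intervals, let $z_t=|I_t|/\mu$, and let $\kappa_t$ be the number of atoms in $I_t$. Then
\begin{equation}\label{sum}
\sqrt{J_l}\,(\alpha_l-\beta_l/\sqrt\mu)=\sum_{t=0}^{s-1}E[\sqrt{\kappa_t}\,(1-\sqrt{z_t})].
\end{equation}
For $t\le s-2$, write $I_t=I(x_t,\mu z_t)$ as in \eqref{rep}. Let $\kappa_t^0$ be the number of atoms in $I(x_t,\mu)$, which is independent of $z_t$. The counts are integers and are monotone in $z_t$, so
\[
(\sqrt{\kappa_t}-\sqrt{\kappa_t^0})(\sqrt{z_t}-1)\le(\kappa_t-\kappa_t^0)(z_t-1).
\]
By \eqref{center} and $Ez_t=1$,
\begin{equation}\label{each}
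E[\sqrt{\kappa_t}\,(1-\sqrt{z_t})]\ge\delta E\sqrt{\kappa_t^0}-E[\kappa_t(z_t-1)].
\end{equation}
The left end $(1-\mu)x_t$ of $I(x_t,\mu)$ has mean $t\mu$ and variance at most $t\mu^2/m$. By Chebyshev's inequality, $E\sqrt{\kappa_t^0}\ge1-4J_l/m$ for $t<J_l$.

To bound the last term of \eqref{each}, fix an atom $y$, and let $W\sim\Bin(N+1,y)$ and $W'\sim\Bin(N,y)$. Weighting by $z_t$ raises the Dirichlet parameter of $|I_t|$ by one. Thus
\begin{align*}
E[z_t1(y\in I_t)]&=\Pr(tm\le W\le tm+m),\\
\Pr(y\in I_t)&=\Pr(tm\le W'<tm+m).
\end{align*}
Since $W$ is stochastically larger than $W'$,
\[
\sum_{t\le s-2}E[(z_t-1)1(y\in I_t)]\le\Pr(W\in m\mathbb Z).
\]
Every multiple of $m$ is at distance at least $m/2$ from $EW$, and $\Var W\le J_lm$. Starting at each multiple, take $\lfloor m/4\rfloor+1$ consecutive integers in the direction of $EW$. These blocks are disjoint and stay at distance at least $m/4$ from $EW$. By unimodality, each integer in a block is at least as probable as the multiple at which the block starts. Therefore
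\[
\Pr(W\in m\mathbb Z)\le\frac4m\Pr\Bigl(|W-EW|\ge\frac m4\Bigr)\le\frac{64J_l}{m^2}.
\]

The last interval holds an atom only if its length exceeds $1/2$, and then $z_{s-1}>s/2$. Its length is $\Be(m+1,N-m)$, so $E(z_{s-1}-1)^2\le3/m$. Its term in \eqref{sum} is thus at least
\[
-J_lE[(z_{s-1}-1)1(z_{s-1}>s/2)]\ge-\frac{6J_l}{m(s-2)} .
\]
Altogether, the right-hand side of \eqref{sum} is at least
\[
\frac{J_l}m\Bigl\{\frac1{20}\Bigl(1-\frac{4J_l}m\Bigr)-\frac{64J_l}m-\frac6{s-2}\Bigr\}\ge\frac{J_l}{25m},
\]
which proves \eqref{last}.

\medskip\noindent
-- \textit{Conclusion} --\\
The product of the $\lambda_i$ telescopes: $\sqrt\mu\prod_{i<l}\lambda_i=\sqrt{m/(n+1)}\le K^{-1/2}$. Also $\alpha_l\le\sqrt{J_l}$. If $J\le1+n_1/(25m)$, then \eqref{low}, \eqref{early1}, \eqref{early2} and \eqref{last} give
\[
\frac{\bar B}4\ge\frac1{\sqrt K}\Bigl(\prod_{i<l}\alpha_i\Bigr)\sqrt{J_l}\,\Bigl(\frac1{25m}-\frac{J-1}{2n_1}\Bigr)\ge\frac cm\sqrt{\frac JK}.
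\]
It remains to choose the $J_i$. The largest product allowed by \eqref{Ji} is at least $c(K/s)\min(s,m)=c\min(K,n/s)$. Start from $J_1=\cdots=J_l=1$, and raise one factor by one at a time, as long as \eqref{Ji} and $J\le1+n_1/(25m)$ are preserved. A single increase at most doubles $J$, so the process stops with $J\ge cJ^*$. This proves the lower bound.\hfill$\square$

\end{document}
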